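# The Exact Recall–Retention Curve of Mid-Prefill Pruning for Multi-Hop Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

A mid-prefill pruner has only a few layers in which to decide what the remaining layers will need. We determine how well this can be done for multi-hop retrieval, optimizing over the transformer and the scoring rule together. The prompt holds $n$ chains of facts, one of which answers the question, and every fact carries noisy evidence of relevance. Consider a supporting fact more than $3^\ell$ hops from the question. After $\ell$ layers, its optimal recall at every retention rate equals, up to $o(1)$, the power of the Neyman–Pearson test on the $3^\ell$ facts around it. If distractors pass a filter with probability $p$, the optimal retained fraction is $p^{3^\ell}$. Storing deleted facts in retained hidden states improves this budget by at most a factor $n^{o(1)}$, even for a decoder of unlimited power. Each round of token revival only extends the reach of the question by $3^\ell$ hops. The converses use no complexity conjecture and allow arbitrary width, masks, and tokenwise maps. They assume $n^{1+o(1)}$ tokens, $n^{o(1)}$ heads, a bound on the strength of the evidence, and tolerance to errors of size $n^{-o(1)}$ in attention outputs.

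## 1 Introduction & Related Work

Mid-prefill pruning runs several layers on the whole prompt, scores the tokens, and passes a subset to the deeper layers. LazyLLM scores by attention and can revive deleted tokens, ASL chooses the pruning layer adaptively, and TokenGate learns the selection [2, 3, 4]. All such methods face the same question: how much of the context can be removed after a given number of layers?

EntroPrefill [1] certifies the attention mass discarded at the pruning layer and shows by example that this mass cannot control the final output. The example concerns one removal set and a network with unconstrained later layers. It leaves open whether a better score, or a model trained for pruning, could avoid the difficulty. The same paper notes that bridging facts may become recognizable only at depth, and that retained states carry information about deleted text. We quantify both effects.

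Existing lower bounds address other quantities. Haverbeck et al. prove, under SETH, that retaining the highly attended tokens is computationally hard [5]. For answering $k$-hop questions, Sanford, Hsu, and Telgarsky give a logarithmic-depth construction and a conditional lower bound [6]. Chen, Peng, and Wu prove an unconditional decoder lower bound for a related composition task [7]. Qin Tian et al. obtain a reach of order $3^L$ under postulated propagation rules [8]. Our construction uses their three-way merging and a document order like theirs. A depth bound for answering does not settle the pruning question. A pruner may keep half the context, exploit weak statistical evidence, and leave the reasoning to later layers.

Our tools come mostly from circuit complexity. We use Håstad's switching method with Razborov's encoding [9, 10] and its connection to average sensitivity [11]. The idea that a shallow computation rarely depends on several disconnected pieces of a planted graph is Rossman's [12, 13]. Lower bounds for shallow compression followed by unlimited computation appear in [14, 15]. Replacing attention by sampled values is also established; see, for example, [16].

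We make three contributions. First, Proposition 3.2 and Theorem 6.1 give the optimal recall–retention curve at each layer with its exact constants, so they apply to constant-factor pruning. Second, Theorem 6.2 shows that the same curve governs the token budget when an unrestricted decoder reads the retained hidden states, with or without revival. Third, Section 7 expresses the optimal budgets through Rényi divergences and exhibits an irreversible schedule that is optimal at all layers simultaneously.

## 2 Problem Formulation

### 2.1 Chains, distractors, and evidence

Fix a hop count $k$ and a pruning layer $\ell\ge1$, and let $n\to\infty$. Intervals denote sets of integers.

A prompt $g$ has $k$ tables. Table $i$ consists of a permutation $\pi_i$ of $[n]$ and evidence labels $e_i:[n]\to\Sigma$. Fact $(i,x)$ occupies one token, which contains $\pi_i(x)$ and $e_i(x)$. The evidence may represent a retriever score or a match with a condition in the question. The question names a fixed entity $x_0$. With $x_i=\pi_i(x_{i-1})$, the answer is $x_k$, and the *supporting fact* of hop $b$ is $v_b=(b,x_{b-1})$. Other tokens contain no facts. The total length is $T=n^{1+o(1)}$.

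Under the prompt law $\mathbb Q$, the permutations are independent and uniform. Given them, the labels are independent, with law $Q$ on supporting facts and law $P$ elsewhere. We assume that $|\Sigma|\le n$, that $P$ has full support, and that

$$
\Big(\max_{a\in\Sigma}\frac{Q(a)}{P(a)}\Big)^k\le n^{\gamma},\qquad \gamma=\frac1{4\ell}. \tag{1}
$$

Every fixed pair $P,Q$ satisfies (1) for large $n$. The laws may also depend on $n$.

### 2.2 Pruners and guarantees

The initial state of a token is an arbitrary function of its position, its own fact, and the question. A set $\mathcal O$ of tokens without facts serves as observers. In each of $\ell$ blocks, each of $H$ heads computes at token $u$

$$
Z_u=\sum_j e^{z_{uj}},\qquad o_u=\sum_j\frac{e^{z_{uj}}}{Z_u}V_j. \tag{2}
$$

The logit $z_{uj}\in\mathbb R\cup\{-\infty\}$ is an arbitrary function of $u$, $j$, their states, and the observers' states. Each row has at least one finite logit. The value $V_j$ is a function of the state of $j$ and lies in a Euclidean unit ball of any dimension. The next state of $u$ is an arbitrary function of its state, the observers' states, and the pairs $(o_u,\ln Z_u)$ of its heads.

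After block $\ell$, a *score* is an arbitrary function of a token's position, its state, and the observers' states. Ties are broken by position. All these functions may depend on a seed independent of the prompt.

This covers causal and bidirectional masks, shuffled facts, and earlier deletions by tokenwise gates. States can store their own history, including shallow keys and values. With one-token chunks, it also covers the priorities of [1]. Their normalizers and collision sums come from extra observer heads whose logits are those of one observer, or the sum of two, on a fixed set of positions.

An *$\eta$-execution* is a run in which every $o_u$ and $\ln Z_u$ may be altered by at most $\eta\le1$ before use. A pruner with tolerance $\eta$ is *admissible* if $H$, $|\mathcal O|$, and $1/\eta$ are at most $n^{o(1)}$. We use two objectives.

- $\operatorname{Rec}_b(s)$ is the probability that, in every $\eta$-execution, $v_b$ is among the $s$ highest-scoring facts of table $b$.
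- $\operatorname{Acc}_J(s)$ is the probability that, in every $\eta$-execution, a $J$-round decoder outputs $x_k$. The decoder sees the observers' states and has unlimited computation. In each round it chooses a score and receives the positions and layer-$\ell$ states of the $s\ge1$ highest-scoring tokens.

The case $J=1$ is irreversible pruning. Further rounds model revival.

Some tolerance is necessary in this generality, because one exact real average can encode the whole prompt. Our bounds nevertheless constrain exact arithmetic. Suppose that $\eta$-executions move scores by at most $\delta$. Then $\operatorname{Rec}_b(s)$ bounds the probability that at most $s$ facts of table $b$ have exact score at least that of $v_b$ minus $2\delta$. If the block constants of [1, Theorem 6.2] and the Lipschitz constant of the score are $n^{o(1)}$, the recurrence in that theorem permits any $\delta=n^{-o(1)}$.

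### 2.3 The window test

Put $\rho_t=(3^t-1)/2$, so that $\rho_{t+1}=\rho_t+3^t$. Define the window

$$
W_t(i)=[i-\rho_t,\,i+\rho_t]\cap[1,k].
$$

An unclipped window has $3^t$ hops. Let $\Lambda_w$ be the likelihood ratio of $Q^{\otimes w}$ to $P^{\otimes w}$, and set

$$
\beta_w(\xi)=\min_{\theta\ge0}\big\{\theta\xi+\mathbb E_{P^{\otimes w}}[\Lambda_w-\theta]_+\big\}. \tag{3}
$$

By the Neyman–Pearson lemma, this is the largest power of a randomized test on $w$ labels with false-positive rate at most $\xi$. It is nondecreasing in $w$. For $w\le k$, condition (1) makes it $n^{1/4}$-Lipschitz in $\xi$.

## 3 Attaining the Window Curve

**Proposition 3.1 (Window construction).** There is an admissible unmasked model with one observer, $2k+1$ dot-product heads, and width $O(\log n)$ with the following property. After block $t$, in every $\eta$-execution, each token of table $i$ stores the entities and labels of its own chain on $W_t(i)$. The observer stores $x_0,\ldots,x_{\min(\rho_t,k)}$.

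*Proof.* Store the table index and these data in $\{-1,0,1\}^d$, where $d=O(\log n)$. The case $t=0$ is the embedding.

Let $i^\pm$ be $i\pm3^t$ clipped to $[1,k]$. The windows $W_t(i^-)$, $W_t(i)$, and $W_t(i^+)$ cover $W_{t+1}(i)$, and each outer window shares an entity with the middle one. Since the tables are permutations, that entity identifies the required token of table $i^\pm$. Likewise, if $\rho_t<k$, the observer needs the token of table $\min(3^t,k)$ whose chain passes through $x_{\rho_t}$.

Use one head for each of these $2k+1$ kinds of lookup. Its queries and keys are $\pm1$ codes of a table index and the shared entity, and its logits are their inner products multiplied by $2\ln T$. The unique match receives mass at least $1-T^{-3}$. Take values to be states divided by $\sqrt d$, and set $\eta=1/(4\sqrt d)$. Rescaling and rounding recover the matched state exactly. The tokenwise map then copies the required fields. ∎

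**Proposition 3.2 (Achievable budgets).** With suitable scores, this model satisfies:

1. $\operatorname{Rec}_b(1)=1$ for $b\le3^\ell$.
2. $\operatorname{Rec}_b(s)\ge\beta_{|W_\ell(b)|}(s/n)-o(1)$ for all $b$ and $1\le s\le n$.
3. $\operatorname{Acc}_J(1)=1$ if $k\le\rho_\ell+J3^\ell$.
4. $\operatorname{Acc}_1(ks)\ge1-k\big(1-\beta_{3^\ell}(s/n)\big)-o(1)$.

*Proof.* If $b\le3^\ell$, the window $W_\ell(b)$ begins at or before hop $\rho_\ell+1$. Comparing its first entity with the observer's state identifies $v_b$. This proves (1).

For (2), rank tokens by increasing randomized $p$-value of their window's likelihood ratio. The $n-1$ distractors have independent uniform $p$-values. The supporting fact has $p$-value at most $\xi$ with probability $\beta_{|W_\ell(b)|}(\xi)$. Take $\xi=[s-1-n^{2/3}]_+/n$. By Chebyshev's inequality, at most $s-1$ distractors fall below $\xi$ with probability $1-o(1)$. Replacing $\xi$ by $s/n$ changes $\beta$ by $O(n^{1/4-1/3})$.

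For (3), a decoder that knows $x_R$ with $R<k$ requests the token of table $\min(R+1+\rho_\ell,k)$ whose chain passes through $x_R$. This advances it by $3^\ell$ hops or to the answer. It starts at $R=\min(\rho_\ell,k)$.

For (4),     assume $k>\rho_\ell$ and use the tables $b\in[1,k-\rho_\ell]$ congruent to $k-\rho_\ell$ modulo $3^\ell$. Their windows cover $(\rho_\ell,k]$. The lowest has $b\le3^\ell$, so its supporting token can be ranked first. The other windows are unclipped. Rank their tokens together by $p$-value, apply the argument for (2) with a union bound, and follow the shared entities. ∎

For an unclipped window, part (2) also holds under a causal mask. Sort the tables by increasing power of three dividing $i-b$, with table $b$ last. Every lookup needed for that window then points backward.

## 4 Sampled Attention and Sensitivity

### 4.1 Reduction to pointer networks

A *pointer network* gives each token $u$ a *record* $\sigma_u^t$. The record $\sigma^0_u$ consists of $u$ and its fact, if it has one. A level-$t$ record determines $m$ total orders on the finite set of possible level-$t$ records. The record $\sigma_u^{t+1}$ consists of $\sigma_u^t$ together with the best of $\sigma_1^t,\ldots,\sigma_T^t$ in each of its orders. In particular, a record names its token.

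**Lemma 4.1 (Sampling reduction).** For an admissible pruner and either objective, there is a pointer network with $m=n^{o(1)}$ whose success probability is smaller by at most $1/n$. For recall, it uses one fixed order on level-$\ell$ records. For accuracy, it uses a deterministic decoder that chooses such an order in each round.

*Proof.* For each block, head, and row, draw $m_0$ independent vectors $(G_j)_{j\le T}$ of standard Gumbel variables. For each vector, select the maximizer of $z_{uj}+G_j$. Report the average selected value as $o_u$. Report the average maximum, minus Euler's constant, as $\ln Z_u$.

Conditional on earlier blocks, the maximizers are independent samples from the attention row. The maxima are independent copies of $\ln Z_u$ plus a standard Gumbel variable. The mean of $m_0$ independent vectors in a unit ball deviates from its expectation by more than $\eta$ with probability at most $2e^{-m_0\eta^2/8}$ [17]. A Chernoff bound gives $2e^{-cm_0\eta^2}$ for the Gumbel average. With $m_0=O(\eta^{-2}\ln(\ell HTn))$, the run is therefore an $\eta$-execution with probability at least $1-1/n$, for every prompt. By averaging, fix the Gumbel variables and the seed.

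Let each token perform its own maximizations and those of all observers, so that $m=(|\mathcal O|+1)Hm_0$. Inductively, $\sigma_u^t$ determines the state of $u$ and all observer states. Each maximization is then the choice of a best record in an order determined by $\sigma_u^t$, with ties broken by position. A final score is a function of the scored token's record alone. ∎

From now on we fix this pointer network.

### 4.2 Random edits

Let $\mathbb P$ be the law under which all labels, including those of supporting facts, come from $P$. An *edit* $(x,y,\zeta)$ of table $b$ exchanges $\pi_b(x)$ with $\pi_b(y)$ and replaces $e_b(x)$ by $\zeta$. A *random edit* has independent uniform $x,y$ and independent $\zeta\sim P$. Write $I_b(F,g)$ for the probability that a random edit of table $b$ changes $F(g)$.

A *$q$-reader* of level $t$ adaptively chooses at most $q$ orders and outputs the best present level-$t$ record in each. A reader can obtain a specified token's record with one query, or the best $q$ records in an order with $q$ queries.

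**Lemma 4.2 (Uniform sensitivity bound).** There is $M=n^{o(1)}$ with the following property. Fix all tables except table $b$, and draw that table from $\mathbb P$. For $t\le\ell$ and any family $\mathcal F$ of at most $T$ $q$-readers of level $t$,

$$
\mathbb E\max_{F\in\mathcal F}I_b(F,g)\le\frac{qM}{n}. \tag{4}
$$

*Proof.* Draw $N=\lfloor n/2\rfloor$ disjoint ordered pairs uniformly from $[n]$, each with a fresh label from $P$. They define $N$ commuting edits. For $z\in\{0,1\}^N$, apply the edits indicated by $z$. Let $\operatorname{sens}(F,z)$ count the coordinates whose flip changes $F$.

Applying these edits and remembering the replaced labels preserves the joint law of the table and the edits. Hence $\mathbb E\max_F\operatorname{sens}(F,z)$ does not depend on $z$. Each pair is marginally uniform, and a random edit has $x=y$ with probability $1/n$. Jensen's inequality gives

$$
\mathbb E\max_F I_b(F,g)\le\frac1n+\frac1N\,\mathbb E\max_F\operatorname{sens}(F,z). \tag{5}
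$$

Now fix the table and the edits, and take $z$ uniform. Each level-$0$ record depends on at most one coordinate. Put $w=m+1+\lceil\log_2(\ell Tn)\rceil$ and $\kappa=1/(64w)$. Apply $t+1$ successive random restrictions, each leaving a variable free with probability $\kappa$.

Suppose that the records at some level have decision trees of depth at most $w$. A reader's query then asks for the first true conjunction in a list: take the leaves of all these trees and sort them by their records. The next record of each token is computed by an $(m+1)$-reader. By Lemma A.1, one more restriction gives all these records trees of depth at most $w$, except with probability $1/(\ell n)$. Thus the first $t$ restrictions succeed with probability at least $1-1/n$.

After the last restriction, let $d^*$ be the largest decision-tree depth in $\mathcal F$. Given the earlier successes, Lemma A.1 yields $\Pr(d^*\ge d)\le T2^{q-d}$. Always $d^*\le N$, so $\mathbb E d^*\le q+\log_2T+3$.

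The combined restriction can be generated from $z$ and an independent free set of density $\kappa^{t+1}$. On input $z$, a decision tree must read every free sensitive coordinate. Applying this to the $F$ of largest sensitivity at $z$ gives

$$
\kappa^{t+1}\,\mathbb E\max_F\operatorname{sens}(F,z)\le q+\log_2T+3.
$$

With (5), this proves (4) for $M=O((64w)^{\ell+1}\log T)$. ∎

An edit of a supporting fact is not a random edit, because the prompt determines its location. The next section makes it random by cutting the chain at a point where the relevant tokens do not notice.

## 5 Locality Along the Supporting Chain

### 5.1 Cutting the chain

Under either prompt law, draw independent uniform $y_1,\ldots,y_k$ and independent $\zeta_1,\ldots,\zeta_k\sim P$. For $S\subseteq[k]$, obtain $g^S$ by applying the edit $(x_{i-1},y_i,\zeta_i)$ to table $i$ for each $i\in S$. The entities $x_i$ and the tokens $v_i$ always refer to the original prompt.

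Evaluation "at $S$" means evaluation on $g^S$, and $S\triangle a$ toggles the element $a$. Put $\zeta_i^S=e_i(x_{i-1})$ for $i\in S$, and $\zeta_i^S=\zeta_i$ otherwise. The edit $(x_{b-1},y_b,\zeta_b^S)$ turns $g^S$ into $g^{S\triangle b}$.

**Lemma 5.1 (A cut randomizes the remaining chain).** Under $\mathbb P$, the triple $(g^S,y,\zeta^S)$ has the law of $(g,y,\zeta)$. If $c\in S$ and $b>c$, then $(x_{b-1},y_b,\zeta_b^S)$ is a random edit, conditional on $g^S$ and all $g^{S\triangle a}$ with $a<c$.

*Proof.* Process the tables in increasing order. Earlier tables determine $x_{i-1}$. For each fixed value of it, editing table $i$ and remembering the replaced label is a measure-preserving involution. This proves the first claim.

Write $\pi_i^S$ for the permutations of $g^S$. Then $x_i=\pi_i^S(y_i)$ for $i\in S$, and $x_i=\pi_i^S(x_{i-1})$ otherwise. The conditioning is therefore determined by $g^S$ and $(y_i,\zeta_i^S)_{i<c}$. Let $c'\ge c$ be the last element of $S$ below $b$. Given $g^S$, the entity $x_{b-1}$ is a bijective image of $y_{c'}$. The variables $y_{c'},y_b,\zeta_b^S$ are independent of each other and of the conditioning. ∎

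The next lemma passes from $\mathbb P$ to $\mathbb Q$ and charges only for the evidence in one window.

**Lemma 5.2 (Window change of measure).** Let $W\subseteq(R,k]$ and $C=(R,k]\setminus W$, and suppose $C\subseteq S\subseteq(R,k]$. Let $E$ be an event determined by $g^S$, $y$, and $(\zeta_i^S)_{i\in W}$. If $\mathbb P(E\mid\text{tables }1,\ldots,R)\le\xi$, then $\mathbb Q(E)\le\beta_{|W|}(\xi)$.

*Proof.* For $I\subseteq[k]$, put $L_I=\prod_{i\in I}(Q/P)(e_i(x_{i-1}))$. With $A=[1,R]$, the density of $\mathbb Q$ with respect to $\mathbb P$ is $L_AL_WL_C$.

The factor $L_C$ depends only on $(\zeta_i^S)_{i\in C}$. By Lemma 5.1 it is independent of $(E,L_A,L_W)$, and it has mean one. Also, $L_A$ has mean one, is determined by the first $R$ tables, and is independent of $L_W$. For every $\theta\ge0$,

$$
\mathbb Q(E)=\mathbb E_{\mathbb P}[L_AL_W\mathbf 1_E]
\le\theta\,\mathbb E_{\mathbb P}[L_A\mathbf 1_E]+\mathbb E_{\mathbb P}\big[L_A[L_W-\theta]_+\big]
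\le\theta\xi+\mathbb E_{\mathbb P}[L_W-\theta]_+ .
$$

Minimize over $\theta$ and use (3). ∎

### 5.2 What a record depends on

Let $\mathcal C_t$ be the cube of subsets of $(\rho_t,k]$. The first $\rho_t$ hops are left intact, since every token may already have followed them from the question. Let $D_u^t$ be the set of coordinates on which $S\mapsto\sigma_u^t(g^S)$ depends on $\mathcal C_t$. Call $u$ *active* at level $t$ if $D_u^t\ne\varnothing$. For a given order, let $\operatorname{top}_q$ be the list of the best $q$ present records, or of all records if $q>T$.

**Lemma 5.3 (A change survives a cut).** Suppose that at most $r$ tokens are active at level $t$. Fix an order, and suppose that $\operatorname{top}_q$ differs at $S,S\triangle a\in\mathcal C_t$. Then there is a token $j$ with $a\in D_j^t$ such that, for every $C\in\mathcal C_t$ disjoint from $D_j^t$, the list $\operatorname{top}_{q+r}$ differs at $S\cup C$ and $(S\cup C)\triangle a$.

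*Proof.* Some token $j$ in one of the two lists has different records at $S$ and $S\triangle a$. Otherwise both lists would be the best $q$ members of the same set of records. Adding $C$ changes neither record of $j$ and changes at most $r$ other records. Thus $j$ occurs in one of the enlarged lists with a record that is absent at the other point. ∎

**Theorem 5.4 (Locality of records).** Put $r_t=2k\lceil n^{2\gamma}\rceil^t$. With $\mathbb Q$-probability $1-o(1)$, the following hold for all $t\le\ell$:

- (a) At most $r_t=O(\sqrt n)$ tokens are active at level $t$.
- (b) For every $u$, any two elements of $D_u^t$ differ by less than $3^t$.
- (c) For every $b>\rho_t$, we have $D_{v_b}^t\subseteq W_t(b)$.

*Proof.* By (1), it suffices to bound the failure probability under $\mathbb P$ by $n^{-2\gamma+o(1)}$. Discard the event that $y_i=x_{i-1}$ for some $i$, which has probability at most $k/n$.

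At level zero, only the $2k$ edited facts can be active, and each depends only on its own hop. Assume (a)–(c) at level $t<\ell$ and write $r=r_t$. We may suppose $\rho_{t+1}<k$. Let $F_u^{(q)}$ consist of $\sigma_u^t$ and the list $\operatorname{top}_q$ for each of its $m$ orders. It is computed by an $(mq+1)$-reader, and $F_u^{(1)}=\sigma_u^{t+1}$. On $\mathcal C_t$ we have the following implication.

> **(∗)** Suppose $c\notin D_u^t$ and $|a-c|\ge3^t$. If $F_u^{(q)}$ differs at $S$ and $S\triangle a$, then $F_u^{(q+r)}$ differs at $S\cup\{c\}$ and $(S\cup\{c\})\triangle a$.

Indeed, a difference in $\sigma_u^t$ persists because $c\notin D_u^t$. If there is no such difference, $u$ uses the same orders at all four points. Then Lemma 5.3 applies with $C=\{c\}$, since (b) excludes $c$ from $D_j^t$.

*Step 1: few tokens become active.* Put $c_0=\rho_t+1$. Let $Y$ count the tokens $u$ for which $F_u^{(2r+1)}$ differs at some pair $S,S\triangle a$ with $c_0\in S\in\mathcal C_t$ and $a>c_0$. Lemmas 5.1 and 4.2 give

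$$
\mathbb E Y\le T\,k2^k\,\frac{(m(2r+1)+1)M}{n}=r\,n^{o(1)}.
$$

By Markov's inequality, $Y+r\le r_{t+1}$ except with probability $n^{-2\gamma+o(1)}$.

Every coordinate of $\mathcal C_{t+1}$ is at least $3^t$ beyond $c_0$. By (∗), a token for which $F_u^{(r+1)}$ is nonconstant on $\mathcal C_{t+1}$ is either active at level $t$ or counted by $Y$. Therefore

$$
\#\{u:F_u^{(r+1)}\text{ is nonconstant on }\mathcal C_{t+1}\}\le r_{t+1}. \tag{6}
$$

This proves (a) at level $t+1$.

*Step 2: no token depends on both sides of a cut.* Call $(u,c)$ *bad* if, on the face $\{S\in\mathcal C_{t+1}:c\in S\}$, the function $F_u^{(r+1)}$ depends on a coordinate below $c$ and on a coordinate above $c$.

For a bad pair, some single point of the face is sensitive to a coordinate on each side. Suppose otherwise. A sensitive edge in a lower coordinate then remains sensitive when any upper coordinate is toggled, so it is sensitive for every setting of the upper coordinates. The same holds with the two sides exchanged. The two resulting families of edges meet, which is a contradiction.

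Fix $a<c<b$ in $(\rho_{t+1},k]$ and $S\in\mathcal C_{t+1}$ containing $c$. Let $\mathcal U$ be the set of tokens for which $F_u^{(r+1)}$ differs at $S$ and $S\triangle a$. It is determined by $g^S$ and $g^{S\triangle a}$. By Lemma 5.1, toggling $b$ is conditionally a random edit. Hence the probability that $|\mathcal U|\le r_{t+1}$ and that toggling $b$ changes $F_u^{(r+1)}$ for some $u\in\mathcal U$ is at most

$$
r_{t+1}\,\mathbb E\max_u I_b\big(F_u^{(r+1)},g^S\big)\le r_{t+1}r_t\,n^{-1+o(1)}\le n^{-2\gamma+o(1)}.
$$

The last inequality uses $t+1\le\ell$ and $4\gamma\ell=1$. There are only constantly many choices of $(S,a,c,b)$. In view of (6), we may assume that no pair is bad.

*Step 3: the window bounds.* Suppose that $a,b\in D_u^{t+1}$ and $b-a\ge3^{t+1}$. The hops $a+3^t$ and $b-3^t$ are at least $3^t$ apart. By (b), one of them, say $c$, lies outside $D_u^t$. It is at distance at least $3^t$ from both $a$ and $b$. Two applications of (∗) make $(u,c)$ bad. This proves (b) at level $t+1$.

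Finally, let $u=v_b$ with $b>\rho_{t+1}$, and suppose that $a\in D_u^{t+1}$ has $|a-b|>\rho_{t+1}$. Choose $c$ between them with $|c-b|=\rho_t+1$. Then $|a-c|\ge3^t$, and $c\notin D_u^t$ by (c). By (∗), $F_u^{(r+1)}$ depends on $a$ on the face defined by $c$. It also depends on $b$ there, because toggling $b$ changes the fact held by $u$. So $(u,c)$ is bad, which proves (c) at level $t+1$. ∎

A record may still depend on many distractor facts anywhere in the prompt. The theorem restricts its dependence on the supporting chain.

## 6 Optimal Recall and Token Budgets

### 6.1 Keeping a supporting fact

**Theorem 6.1 (Exact recall–retention curve).** For every admissible pruner and every hop $b>3^\ell$, uniformly in $1\le s\le n$,

$$
\operatorname{Rec}_b(s)\le\beta_{|W_\ell(b)|}(s/n)+o(1). \tag{7}
$$

The model of Section 3 attains this bound up to $o(1)$. For $b\le3^\ell$, it attains recall one with a single token.

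*Proof.* Put $W=W_\ell(b)$ and $S=(\rho_\ell,k]\setminus W$. On the event of Theorem 5.4, the record of $v_b$ is the same on $g$ and $g^S$, and at most $r_\ell$ other records change. If $v_b$ has rank at most $s$ in its table on $g$, it therefore has rank at most $s+r_\ell$ on $g^S$. Call the latter event $E$.

Since $b>2\rho_\ell+1$, the set $S$ contains $\rho_\ell+1<b$. By Lemma 5.1, under $\mathbb P$ the token $v_b$ is uniform in table $b$ given $g^S$. Thus $\mathbb P(E\mid g^S)\le(s+r_\ell)/n$. Lemma 5.2 yields

$$
\mathbb Q(E)\le\beta_{|W|}\big((s+r_\ell)/n\big)\le\beta_{|W|}(s/n)+O(n^{-1/4}).
$$

Lemma 4.1 transfers the bound to the pruner. Attainment is Proposition 3.2. ∎

### 6.2 Answering from retained states

Deleting a supporting token need not delete its content, since other tokens may have copied it. The next theorem allows any such encoding.

**Theorem 6.2 (Hidden-state budget and revival).** Suppose that $k>\rho_\ell+J3^\ell$. Every admissible pruner and every $J$-round decoder satisfy

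$$
\operatorname{Acc}_J(s)\le K\,\beta_{3^\ell}\big(s\,n^{-1+o(1)}\big)+o(1), \tag{8}
$$

where $K=1$ for $J=1$, and $K$ depends only on $k$ in general. If $k\le\rho_\ell+J3^\ell$, one token per round suffices for accuracy one.

*Proof.* The last statement is Proposition 3.2. For the bound, write $r=r_\ell$. Let $F$ run the decoder while requesting $s+r$ records in each round and passing it only the first $s$. The output of $F$ is the sequence of enlarged lists, so $F$ is a $J(s+r)$-reader.

Take $R\ge\rho_\ell$, an interval $W\subseteq[R+2,k]$ of at most $3^\ell$ hops, a hop $a\in W$, and a set $S$ with $(R,k]\setminus W\subseteq S\subseteq(R,k]$. Since $R+1\in S$, toggling $a$ is a random edit under $\mathbb P$. Lemma 4.2 holds for every fixing of the other tables. Lemma 5.2 therefore gives

$$
\mathbb Q\big(F(g^S)\ne F(g^{S\triangle a})\big)
\le\beta_{3^\ell}\big(J(s+r)M/n\big)
\le\beta_{3^\ell}(JsM/n)+o(1). \tag{9}
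$$

Given $g^{\{k\}}$, the answer $x_k=\pi_k^{\{k\}}(y_k)$ is uniform under $\mathbb P$. It remains uniform under $\mathbb Q$, because the density is a function of $g^{\{k\}}$ and $\zeta_k^{\{k\}}$. The decoder's output on $g^{\{k\}}$ thus equals $x_k$ with probability $1/n$. It suffices to bound the probability that its lists differ at $\varnothing$ and $\{k\}$. Work on the event of Theorem 5.4.

Let $J=1$, and suppose that the lists differ. The token supplied by Lemma 5.3 depends on hop $k$, so its dependence set lies in $W=(k-3^\ell,k]$. Taking $C=(\rho_\ell,k]\setminus W$ produces one fixed event of the form (9). This proves (8) with $K=1$.

For general $J$, discard all events of the form (9). Their number depends only on $k$. Put $R_i=\rho_\ell+i3^\ell$. We claim that the first $i$ lists are constant over the subsets of $(R_i,k]$. This is trivial for $i=0$. If it holds for $i-1$, the order used in round $i$ is constant over the subsets of $(R_{i-1},k]$.

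Suppose that the $i$th list differs at $S,S\triangle a\subseteq(R_i,k]$. Take the token $j$ of Lemma 5.3, and let $W$ be the smallest interval containing $D_j^\ell$. Then $a\in W$ and $|W|\le3^\ell$, so $W\subseteq[R_{i-1}+2,k]$. Adding $C=(R_{i-1},k]\setminus W$ produces a discarded event. This proves the claim. Since $k>R_J$, all lists agree at $\varnothing$ and $\{k\}$. ∎

For irreversible pruning with $k>\rho_{\ell+1}$, this matches Proposition 3.2(4). Accuracy $1-o(1)$ is attainable with $s\,n^{o(1)}$ retained tokens if and only if the window test has power $1-o(1)$ at some false-positive rate $s\,n^{-1+o(1)}$.

## 7 Consequences for Pruning Schedules

### 7.1 A schedule that is optimal at every layer

**Corollary 7.1 (Filtered chains).** Suppose that supporting facts always pass a filter and that distractors pass independently with probability $p\ge n^{-1/(4k\ell)}$.

1. For $3^\ell<b\le k-\rho_\ell$, the optimal budget for recall $1-o(1)$ is $(1+o(1))np^{3^\ell}$.
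2. If $k>\rho_\ell+J3^\ell$, accuracy bounded away from zero requires $n^{1-o(1)}p^{3^\ell}$ tokens per round. One round of $O(np^{3^\ell})$ tokens gives accuracy $1-o(1)$.
3. A single irreversible pruner keeps all supporting facts and, with probability $1-o(1)$, keeps $(1+o(1))np^{|W_t(i)|}$ tokens of each table $i$ after each block $t\le\ell$.

*Proof.* Here $\beta_w(\xi)=\min(1,\xi p^{-w})$. Parts (1) and (2) follow from Proposition 3.2 and Theorems 6.1 and 6.2.

For (3), use Proposition 3.1 and delete a token as soon as its window contains a failed fact. Set each token's logit on itself $2\ln T$ below that of an exact match. A lookup whose target has been deleted then returns the token's own state. The token's enlarged window contains the target's failed fact, so it is deleted too. Lookups within a token's own table are unnecessary and are ignored. Exactly the windows with no failed fact survive. Table $i$ therefore has $1+\operatorname{Bin}(n-1,p^{|W_t(i)|})$ survivors, which concentrates because $np^k\ge n^{3/4}$. ∎

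Each layer thus cubes the optimal retained fraction, and deleting tokens early costs nothing at later layers.

### 7.2 Rényi bounds and uninformative evidence

**Corollary 7.2 (Divergence law).** Fix $P$, $Q$, and a target recall $\varphi\in(0,1)$. Let $\xi_\ell$ be the optimal retained fraction, as $n\to\infty$, at a hop with $3^\ell<b\le k-\rho_\ell$. For every $\alpha>1$,

$$
\xi_\ell\ge\varphi^{\alpha/(\alpha-1)}\,e^{-3^\ell D_\alpha(Q\Vert P)},
\qquad
\lim_{\ell\to\infty}3^{-\ell}\ln\xi_\ell=-D(Q\Vert P),
$$

where $D_\alpha$ is the Rényi divergence and $D$ is the Kullback–Leibler divergence.

*Proof.* By Theorem 6.1, $\xi_\ell$ solves $\beta_{3^\ell}(\xi_\ell)=\varphi$. Hölder's inequality gives $\beta_w(\xi)\le(\xi e^{wD_\alpha(Q\Vert P)})^{(\alpha-1)/\alpha}$. The limit is the Chernoff–Stein lemma: at fixed power, the least false-positive rate from $w$ samples is $e^{-wD(Q\Vert P)+o(w)}$ [18]. ∎

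When $P=Q$, we have $\beta_w(\xi)=\xi$ on $[0,1]$. No admissible score then ranks the supporting fact of hop $b$ better than chance before layer $\lceil\log_3b\rceil$. At that layer, one score ranks it first.

This case also separates pruning hidden states from selecting text. If $3^\ell<k\le\rho_{\ell+1}$, one retained state answers the question. Yet every admissible ranking must keep a $1-o(1)$ fraction of the last table to retain its supporting fact with probability $1-o(1)$.

## 8 Scope and Limitations

The results are asymptotic, with $k$ and $\ell$ fixed and one token per fact. They describe the best possible model. A trained model can be worse, and we report no experiments. The converses hold for every mask, whereas simultaneous attainment at all hops uses unmasked attention.

Theorem 6.1 concerns rankings. It applies to the priorities of [1], but we do not analyze that paper's constraint-checking scan, which can retain a low-priority chunk. Deletions before layer $\ell$ must be tokenwise gates, because an exact global rank cutoff is an additional counting operation.

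The proof of Theorem 5.4 uses both $T=n^{1+o(1)}$ and condition (1). With polynomially many spare tokens, or with much stronger evidence, a model could devote many tokens to each surviving chain. We leave the optimal curve in that regime open. The factor $n^{o(1)}$ in Theorem 6.2 also leaves open the exact constant savings available from packing several facts into one state.

## 9 Conclusion

For multi-hop retrieval, the best pruning rule after $\ell$ layers is a likelihood-ratio test on $3^\ell$ linked facts, until those facts can be connected to the question. No other admissible model or score improves its recall curve asymptotically. Hidden-state encodings do not improve its budget exponent, and revival improves it only when there are enough rounds to follow the whole chain.

## Appendix A: A Switching Lemma for Adaptive Lists

The following version of Håstad's lemma uses Razborov's encoding [9, 10], extended to record which query is being processed.

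**Lemma A.1.** A procedure on $z\in\{0,1\}^N$ makes at most $q$ adaptive queries. Each query is an ordered list of conjunctions of at most $w$ literals, at least one of which is true for every $z$. The reply is the first true conjunction. Let a restriction $\varrho$ leave each variable free independently with probability $\kappa=1/(64w)$ and fix the others uniformly. For each $d\ge1$, except with probability at most $2^{q-d}$, the replies under $\varrho$ are computed by a decision tree of depth less than $d$.

*Proof.* Build a tree by processing the queries in order. Find the first conjunction not falsified by the current partial assignment. If it has no unset variables, it is the reply. Otherwise read all its unset variables and repeat.

Suppose that some branch reads at least $d$ variables. Take the first such branch and stop after its $d$th variable. These variables form blocks $B_1,\ldots,B_h$, read from conjunctions $\Gamma_1,\ldots,\Gamma_h$. Only the last block may be incomplete. Extend $\varrho$ to $\varrho'$ by setting each $B_i$ in agreement with $\Gamma_i$.

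For each of the $d$ variables, record its position in its conjunction, its value on the branch, whether it ends a block, and the number of its query. The query numbers are nondecreasing, so there are at most $(4w)^d2^{q+d}$ possible descriptions.

The description and $\varrho'$ determine $\varrho$. Suppose that $B_1,\ldots,B_{i-1}$ have been identified and reset to their branch values. The resulting assignment extends the one that the tree held before reading $B_i$, and it does not falsify $\Gamma_i$. In each earlier query, its first unfalsified conjunction is therefore the reply obtained on the branch. These replies determine the query containing $B_i$, whose first unfalsified conjunction is $\Gamma_i$. The recorded positions identify $B_i$. Freeing all the blocks at the end recovers $\varrho$.

Finally, $\Pr(\varrho)=\Pr(\varrho')\,(2\kappa/(1-\kappa))^d\le\Pr(\varrho')(4\kappa)^d$. Summing over descriptions bounds the failure probability by $2^q(32\kappa w)^d=2^{q-d}$. ∎
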